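# Canonical Polyadic Decomposition When a Mode Rank Equals the Rank: A Proof by Interpolation

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let $\mathbb{K}$ be $\mathbb{R}$ or $\mathbb{C}$, let $R\geqslant 2$, and let $\mathcal{T}\in\mathbb{K}^{I_1\times I_2\times I_3}$ satisfy

$$\mathcal{T}=\sum_{r=1}^R \mathbf{a}_r\otimes\mathbf{b}_r\otimes\mathbf{c}_r,\qquad \operatorname{rank}_3(\mathcal{T})=R. \tag{1}$$

De Lathauwer [1] gave a linear independence condition, cubic in the matrices $\mathbf{E}_r=\mathbf{a}_r\mathbf{b}_r^T$, under which (1) is the essentially unique Canonical Polyadic Decomposition (CPD) of $\mathcal{T}$. Under the same condition the factors follow from linear equations and an Eigenvalue Decomposition (EVD). One sample that satisfies the condition implies generic uniqueness, and such a sample was checked for $(3\times7\times12)$ tensors of rank 12.

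Contributions:

- A proof of the theorem of [1], in every degree $K\geqslant 2$, from one observation. The condition says that the $2\times2$ minors generate all degree-$K$ forms on the slice space that vanish at $\mathbf{E}_1,\dots,\mathbf{E}_R$. Uniqueness and the EVD then follow by evaluating forms. No auxiliary CPD and no theorem on simultaneous diagonalization are needed.
- An explicit $(3\times7\times12)$ sample, verified by hand. It replaces the rank computation for a random $9261\times352$ matrix.
- By the same argument, the degree-$K$ condition holds generically if $2\leqslant I_1\leqslant I_2$, $K\geqslant I_1$ and $R\leqslant(I_1-1)(I_2-1)$. This confirms the gain from higher degrees anticipated in [1, Remark 2].

Section 2 contains the complete proof of the theorem. Section 3 is needed only for the sample and for a remark on a misprint. We treat exact decompositions, and we do not discuss the exploratory alternative mapping of [1, Section 3].

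**Preceding work.** The proof in [1] extends the quadratic method of [2]. It determines a null space, assembles a basis of it into a fourth-order tensor, and applies the results of Harshman [3] and Leurgans, Ross and Abel [4] to the CPD of that tensor. The generalizations in [5, 6] also pass from a null space to a second decomposition. We use the row space of the same matrix, which makes the second decomposition unnecessary.

The reduction of uniqueness to the rank-1 matrices in the slice space is due to Jiang and Sidiropoulos [7]. Our matrix $\mathbf{M}$ is a multiplication matrix in the sense of Auzinger and Stetter [8]. Telen and Vannieuwenhoven [9] use such matrices for the CPD, working with the bilinear equations of the slice space and their multigraded regularity.

For $I_1,I_2\geqslant3$ and $R\leqslant I_3$, generic uniqueness up to $R=(I_1-1)(I_2-1)$ is known from algebraic geometry, and this bound is sharp over $\mathbb{C}$; see [10] and [11, Corollary 1.7]. Algebraic computation up to this bound is tested numerically in [5] and analyzed by commutative algebra in [9]. The degree $\min(I_1,I_2)$ occurs in [12, Theorem 1.10] for subspaces without rank-1 matrices, where it comes from the Cohen–Macaulay property. What Section 3 adds is an explicit sample with an elementary verification. It borrows two classical devices: the factorizations of a fixed polynomial as a linear section of the rank-1 matrices, and the product basis of Chung and Yao [13]. None of the cited results is assumed in the proofs.

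## 2 Row space of the symmetrized mapping

Fix $K\geqslant2$; the case in [1] is $K=3$. For $I_1\times I_2$ matrices, define the symmetric $K$-linear mapping $\Phi$ by

$$\Phi(\mathbf{X}^{(1)},\dots,\mathbf{X}^{(K)})_{i_1\dots i_Kj_1\dots j_K}
=\sum_{\sigma}\Big(x^{(\sigma(1))}_{i_1j_1}x^{(\sigma(2))}_{i_2j_2}-x^{(\sigma(1))}_{i_1j_2}x^{(\sigma(2))}_{i_2j_1}\Big)\prod_{k=3}^K x^{(\sigma(k))}_{i_kj_k},$$

where $\sigma$ runs over the permutations of $1,\dots,K$. Up to the factor $K!$, the entries of $\Phi(\mathbf{X},\dots,\mathbf{X})$ are the products of a $2\times2$ minor and $K-2$ entries of $\mathbf{X}$. They all vanish exactly when $\operatorname{rank}\mathbf{X}\leqslant1$. The condition is:

$$\text{the tensors }\ \Phi(\mathbf{E}_{s_1},\dots,\mathbf{E}_{s_K}),\quad s_1\leqslant\dots\leqslant s_K\text{ not all equal},\ \text{ are linearly independent.} \tag{2}$$

(For the index set as printed in [1], see Remark 2.)

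Let $V$ be the span of the slices $\mathbf{T}_k=\sum_r c_{kr}\mathbf{E}_r$ of $\mathcal{T}$. Since $\dim V=R$, the $\mathbf{E}_r$ form a basis of $V$. Compute any basis $\mathbf{F}_1,\dots,\mathbf{F}_R$ of $V$ from the slices, and put $\mathbf{F}(\boldsymbol{\xi})=\sum_s\xi_s\mathbf{F}_s$. The task is to find the basis $\mathbf{w}_1,\dots,\mathbf{w}_R$ of $\mathbb{K}^R$ for which $\mathbf{F}(\mathbf{w}_r)=\mathbf{E}_r$.

A *form* is a homogeneous polynomial. Let $L$ be the span of the entries of $\Phi(\mathbf{X},\dots,\mathbf{X})$, regarded as forms in $\mathbf{X}\in V$. With $\mathbf{X}=\mathbf{F}(\boldsymbol{\xi})$, it is a space of forms in $\boldsymbol{\xi}$ that is known from $\mathcal{T}$.

**Theorem 1** *Assume (1) and (2).*

*(a) The rank of $\mathcal{T}$ is $R$, and its CPD is unique up to the order of the terms and scaling within terms.*

*(b) For almost all $\mathbf{u},\mathbf{v}\in\mathbb{K}^R$, the linear conditions*

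$$(\mathbf{v}^T\boldsymbol{\xi})^{K-2}\big[(\mathbf{v}^T\boldsymbol{\xi})\,(\mathbf{M}\boldsymbol{\xi})_s-(\mathbf{u}^T\boldsymbol{\xi})\,\xi_s\big]\in L,\qquad 1\leqslant s\leqslant R, \tag{3}$$

*have exactly one solution $\mathbf{M}\in\mathbb{K}^{R\times R}$. It has distinct eigenvalues, with eigenvectors $\mathbf{w}_1,\dots,\mathbf{w}_R$. Thus the CPD follows from linear equations and one EVD.*

*(c) The symmetric tensors $\mathcal{Y}$ that satisfy*

$$\sum_{r_1,\dots,r_K}y_{r_1\dots r_K}\,\Phi(\mathbf{F}_{r_1},\dots,\mathbf{F}_{r_K})=\mathcal{O} \tag{4}$$

*form a space with basis $\mathbf{w}_1^{\otimes K},\dots,\mathbf{w}_R^{\otimes K}$.*

*Moreover, if $R\leqslant I_3$ and (2) holds for one pair of factor matrices $(\mathbf{A},\mathbf{B})$, then (a)–(c) hold for almost all $(\mathbf{A},\mathbf{B},\mathbf{C})$. The same is true with the constraint $\mathbf{B}=\mathbf{A}$ imposed throughout.*

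The proof rests on the equality of row rank and column rank.

**Lemma 1** *Let the rank-1 matrices $\mathbf{E}_1,\dots,\mathbf{E}_R$ be a basis of $V$. Then (2) holds if and only if*

$$L=\{\text{forms }p\text{ of degree }K\text{ on }V:\ p(\mathbf{E}_1)=\dots=p(\mathbf{E}_R)=0\}. \tag{5}$$

*Proof.* Write $\mathbf{X}=\sum_rz_r\mathbf{E}_r$. The right-hand side of (5) contains $L$, and it has as a basis the monomials $z_{s_1}\cdots z_{s_K}$ whose indices are not all equal. Expand the entries of $\Phi(\mathbf{X},\dots,\mathbf{X})$ in this basis, and take their coefficient vectors as the rows of a matrix. By multilinearity, its columns are positive multiples of the tensors in (2). The rows span the whole space if and only if the columns are independent. $\square$

*Proof of Theorem 1.* (a) For $r\neq s$, the form $z_r^{K-1}z_s$ lies in $L$ by (5), so it vanishes at every rank-1 matrix in $V$. Such a matrix is therefore a multiple of some $\mathbf{E}_r$. In any decomposition of $\mathcal{T}$, the span of the matrices $\mathbf{a}\mathbf{b}^T$ contains $V$. Hence there are at least $R$ terms. If there are exactly $R$, these matrices are a basis of $V$, so they are the $\mathbf{E}_r$ up to order and scaling. The equations $\mathbf{T}_k=\sum_rc_{kr}\mathbf{E}_r$ then determine $\mathbf{C}$.

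(b) Since the $\mathbf{w}_r$ form a basis, for almost all $\mathbf{u},\mathbf{v}$ the ratios $\lambda_r=\mathbf{u}^T\mathbf{w}_r/\mathbf{v}^T\mathbf{w}_r$ are defined and distinct. By (5), membership in $L$ means vanishing at $\boldsymbol{\xi}=\mathbf{w}_1,\dots,\mathbf{w}_R$. So (3) is equivalent to

$$\mathbf{M}\mathbf{w}_r=\lambda_r\mathbf{w}_r,\qquad 1\leqslant r\leqslant R,$$

which has exactly one solution. Its eigenvectors give the matrices $\mathbf{F}(\mathbf{w}_r)=\mathbf{a}_r\mathbf{b}_r^T$ up to order and scaling, and $\mathbf{C}$ follows as in (a).

(c) Symmetric tensors are dual to forms under the pairing $\langle\mathbf{w}^{\otimes K},p\rangle=p(\mathbf{w})$. Equation (4) says that $\mathcal{Y}$ annihilates $L$. Equation (5) says that $L$ is the annihilator of the independent tensors $\mathbf{w}_r^{\otimes K}$. This gives (c).

For the last statement, (2) means that some maximal minor of a matrix with entries polynomial in $(\mathbf{A},\mathbf{B})$, or in $\mathbf{A}$ if $\mathbf{B}=\mathbf{A}$, is nonzero. A polynomial that is nonzero at one point is nonzero almost everywhere. Further, (2) makes the $\mathbf{E}_r$ independent: applying $\Phi(\cdot,\mathbf{E}_s,\dots,\mathbf{E}_s)$ to a relation $\sum_rz_r\mathbf{E}_r=\mathbf{0}$ gives $z_r=0$ for all $r\ne s$, and $s$ is arbitrary. So $\operatorname{rank}_3(\mathcal{T})=R$ whenever (2) holds and $\mathbf{C}$ has full column rank. $\square$

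**Remark 1.** By (c), stacking a basis of the solutions of (4) yields the auxiliary tensor $\sum_r\mathbf{w}_r^{\otimes K}\otimes\mathbf{l}_r$ of [1], with independent $\mathbf{l}_r$. We did not need it. Its CPD is unique by the reasoning in (a), because the mode-1 rank of $\sum_rd_r\mathbf{w}_r^{\otimes K}$ is the number of nonzero $d_r$.

## 3 Explicit sample

Put $m=I_1-1$, $n=I_2-1$ and $N=\{1,\dots,m+n\}$. Identify $\mathbf{x}\in\mathbb{K}^{I_1}$ and $\mathbf{y}\in\mathbb{K}^{I_2}$ with the polynomials $x(\tau)=\sum_{i=0}^mx_i\tau^i$ and $y(\tau)=\sum_{j=0}^ny_j\tau^j$. Every $m$-element set $S\subset N$ splits $\pi(\tau)=\prod_{t\in N}(\tau-t)$ into the factors

$$a_S(\tau)=\prod_{t\in S}(\tau-t),\qquad b_S(\tau)=\prod_{t\in N\setminus S}(\tau-t).$$

Put $\mathbf{E}_S=\mathbf{a}_S\mathbf{b}_S^T$. Call $S$ *selected* if exactly one of its elements exceeds $m$. There are $mn$ selected sets, each obtained from $\{1,\dots,m\}$ by replacing one $i\leqslant m$ by one $j>m$. The bilinear form $x(i)y(j)$ is nonzero at the corresponding pair $(\mathbf{a}_S,\mathbf{b}_S)$ and zero at all other selected pairs. Hence the selected $\mathbf{E}_S$ are linearly independent.

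**Theorem 2** *Let $2\leqslant I_1\leqslant I_2$ and $K\geqslant I_1$. Then the selected matrices $\mathbf{E}_S$ satisfy (2). Consequently, if $2\leqslant R\leqslant\min\{(I_1-1)(I_2-1),I_3\}$, conclusions (a)–(c) of Theorem 1 hold for almost all $(\mathbf{A},\mathbf{B},\mathbf{C})$.*

Consider the bilinear forms

$$f_t=x(t)\,y(t)\quad(t\in N),\qquad f_0=\sum_{t=m+1}^{m+n}\frac{x'(t)\,y(t)}{\pi'(t)}-x_my_n .$$

Since $a_Sb_S=\pi$, the number $a_S'(t)b_S(t)$ equals $\pi'(t)$ for $t\in S$ and $0$ for $t\in N\setminus S$. Therefore

$$f_t(\mathbf{a}_S,\mathbf{b}_S)=0\quad(t\in N),\qquad f_0(\mathbf{a}_S,\mathbf{b}_S)=\#\{t\in S:t>m\}-1. \tag{6}$$

**Lemma 2** *Let $K>m$. Every form $g(\mathbf{x},\mathbf{y})$ of bidegree $(K,K)$ that vanishes at the selected pairs lies in the ideal $J=(f_0,f_1,\dots,f_{m+n})$.*

*Proof.* For every $m$-element set $S\subset N$, put $q_S=\prod_{t\in S}y(t)$. We have $q_S(\mathbf{b}_{S'})\neq0$ exactly when $S'=S$. So the $q_S$ are independent. There are $\binom{m+n}{m}$ of them, so they are a basis of the forms of degree $m$ in $\mathbf{y}$. Thus we can write

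$$g=\sum_Sq_S\,g_S,\qquad g_S\text{ of bidegree }(K,K-m).$$

If $S$ is selected, evaluation at $(\mathbf{a}_S,\mathbf{b}_S)$ gives $g_S(\mathbf{a}_S,\mathbf{b}_S)=0$. For any other $S$, (6) allows us to achieve this by subtracting from $g_S$ a scalar multiple of $f_0\,x_m^{K-1}y_n^{K-m-1}$. This does not change $g$ modulo $J$. It remains to show that $g_S(\mathbf{a}_S,\mathbf{b}_S)=0$ implies $q_Sg_S\in J$.

Take $x_m$ and the values $x(t)$, $t\in S$, as coordinates of $\mathbf{x}$. Take $y_n$ and the values $y(t)$, $t\in N\setminus S$, as coordinates of $\mathbf{y}$. At $(\mathbf{a}_S,\mathbf{b}_S)$ we have $x_m=y_n=1$, and the other coordinates vanish. So $g_S$ has no term $x_m^Ky_n^{K-m}$, and each of its monomials is of one of two kinds.

- It is divisible by $x(t)$ with $t\in S$. Then $q_S\,x(t)$ is a multiple of $f_t$.
- It is divisible by $x_my(t)$ with $t\in N\setminus S$. By Lagrange interpolation, $x_m$ is a linear combination of the $m+1$ values $x(s)$, $s\in S\cup\{t\}$. Each product $q_S\,y(t)\,x(s)$ is a multiple of $f_s$.

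In both cases $q_S$ times the monomial lies in $J$. $\square$

*Proof of Theorem 2.* We first recall why a form in $\mathbf{X}$ that vanishes under the substitution $\mathbf{X}=\mathbf{x}\mathbf{y}^T$ lies in the ideal of the $2\times2$ minors. Such a form is a linear combination of differences of monomials with the same image. Two such monomials differ by a permutation of their column indices, and each transposition changes a monomial by a multiple of a minor.

Let $V$ be the span of the selected $\mathbf{E}_S$, and let $p$ be a form of degree $K$ on $V$ that vanishes at them. Extend $p$ to a form on all $I_1\times I_2$ matrices. By Lemma 2,

$$p(\mathbf{x}\mathbf{y}^T)=\sum_{t=0}^{m+n}f_t\,h_t,$$

where we may take each $h_t$ of bidegree $(K-1,K-1)$. Write $f_t=\tilde f_t(\mathbf{x}\mathbf{y}^T)$ and $h_t=\tilde h_t(\mathbf{x}\mathbf{y}^T)$ with forms $\tilde f_t$, $\tilde h_t$ of degrees $1$ and $K-1$. Then $p-\sum_t\tilde f_t\tilde h_t$ lies in the ideal of the minors. By (6), the linear forms $\tilde f_t$ vanish on $V$, so restriction to $V$ gives $p\in L$. This proves (5), and Lemma 1 gives (2).

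Condition (2) passes to subfamilies. So any $R$ of the selected pairs serve as the sample in the last statement of Theorem 1. $\square$

**Example 1.** For $(3\times7\times12)$ tensors of rank 12, take $K=3$ and the coefficient vectors of the twelve pairs

$$a(\tau)=(\tau-i)(\tau-j),\qquad b(\tau)=\frac{(\tau-1)(\tau-2)\cdots(\tau-8)}{(\tau-i)(\tau-j)},\qquad i\in\{1,2\},\quad j\in\{3,\dots,8\}.$$

By Theorem 2, the $\binom{14}{3}-12=352$ tensors in (2) are independent. The CPD is thus generically unique and is obtained from (3). This is the conclusion of [1, Example 1] for $R=12$.

**Remark 2.** The index set is printed in [1] as $s_1<s_2\leqslant s_3$. For $R=12$ this set has 286 elements, whereas [1] counts 352, so (2) is evidently what is meant.

The printed set would not suffice, as the known non-uniqueness for $(3\times3\times5)$ tensors [14] suggests. Take $m=n=2$ and $K=3$, and let $V$ be the five-dimensional space defined by the independent equations $\tilde f_1=\dots=\tilde f_4=0$. By (6), it contains all six $\mathbf{E}_S$, and the four selected ones together with $\mathbf{E}_{\{1,2\}}$ form a basis. Evaluating $f_0$ and the forms $x(i)y(j)$, $i\leqslant2<j$, shows that all five coordinates of $\mathbf{E}_{\{3,4\}}$ in this basis are nonzero. A tensor (1) built on this basis therefore has a second CPD, in which $\mathbf{E}_{\{3,4\}}$ replaces $\mathbf{E}_{\{1,2\}}$.

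Now repeat the proofs of Lemma 2 and Theorem 2 with $f_0$ omitted and all six sets treated as selected. They show that $L$ contains every cubic on $V$ that vanishes at the six $\mathbf{E}_S$, so $\dim L\geqslant35-6=29$. Hence, up to scaling, the 30 tensors in (2) satisfy at most one linear relation. The expansion of $\Phi(\mathbf{E}_{\{3,4\}},\mathbf{E}_{\{3,4\}},\mathbf{E}_{\{3,4\}})=\mathcal{O}$ is a relation that involves all 30. So the 20 tensors with $s_1<s_2\leqslant s_3$ are independent, although the CPD is not unique.
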